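\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\mS}{m^\star}
\newcommand{\vpi}{\boldsymbol v}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\prior}{\pi_0}

\title{A Direct Proof of the Pathwise Information Certificate\\ for Decentralized Adaptive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networked agents that choose noisy binary queries adaptively and pool their beliefs geometrically. \citet{tsiligkaridis2026} bounded each agent's MAP error in terms of the Chernoff information of the queries that were asked. That proof projects the beliefs onto the stationary vector of the network, builds a martingale from the projection, and shows that every agent stays close to the projection on every sample path. We prove the same theorem, with the same constants, without these three steps. An agent's own posterior odds are a product with one factor per answer, and the conditional mean of each factor is controlled by the slope of one scalar function. The same product gives the anytime certificate, with a threshold smaller by $\log N$ for $N$ agents. The finite-time proof also applies to Gaussian noise, for which the pathwise closeness used in the original proof is false.
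\end{abstract}

\section{Introduction}

When networked sensors choose their measurements from what they have already seen, the amount of evidence they gather is itself random. The main theorem of \citet[Theorem~1]{tsiligkaridis2026} gives an error bound that accounts for this under any policy. An agent is unlikely to prefer a false target once the network's queries carry enough Chernoff information against that target, and imperfect communication costs only a constant factor.

The original proof, which is the only one we know, goes through an auxiliary process. It averages the agents' log-odds with the stationary weights of the network and turns this average into an exponential martingale. No agent holds the averaged belief, so a separate consensus estimate is needed to return to the agent of interest. The stationary weights appear to be forced, since the information in the theorem is defined with them.

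We work with the agent's own odds throughout. At a fixed horizon, the weight that an agent gives to each past answer is a deterministic entry of a power of the pooling matrix, however the queries were chosen. The answers can therefore be integrated out one round at a time with their actual weights. The mismatch between actual and stationary weight then appears as the difference of two values of the Chernoff function. Bounding the slope of that function gives exactly the network constant in the theorem.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{A direct proof of the finite-time theorem.} The whole proof is Appendix~\ref{app:main}. It uses only the tower property and Markov's inequality, and it never compares the beliefs of different agents.
\item \textbf{The anytime certificate from the same product.} One further paragraph proves the anytime theorem. It needs no union bound over agents, and it requires evidence only for pairs that contain the current estimate.
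\item \textbf{Fewer assumptions.} The finite-time proof carries over to Gaussian noise, time-varying graphs, and unequal priors. All three lie outside the assumptions of the original analysis \citep[Section~7]{tsiligkaridis2026}.
\end{enumerate}

\section{Related Work}

\paragraph{Adaptive sensing and realized information.}
The certificate and its constants are due to \citet{tsiligkaridis2026}. We keep the idea, used there, of multiplying a power of the odds by the exponential of the realized information. Both proofs rest on the moment method of \citet{chernoff1952}. Handling adaptivity by successive conditioning is standard, and the stopping argument in our anytime proof is that of \citet{ville1939}; see \citet{howard2020}. Stopping when the leading hypothesis is separated from its rivals goes back to \citet{chernoff1959}.

\paragraph{Distributed detection with fixed observation laws.}
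The closest precedent for our method is \citet[Eqs.~(26)--(29)]{bajovic2012}. They apply a Chernoff bound to a single node's statistic and factor its moment generating function over entries of products of weight matrices. Their observations are i.i.d.\ and their results are asymptotic exponents. Our observation is that this calculation survives adaptive querying and yields the realized-information certificate with its stated constants. Summed deviations of matrix powers from their limit appear in the finite-time bounds of \citet{shahrampour2016} and \citet{nedic2017}. Constant-factor losses from decentralization are bounded by \citet{huang2025} and computed exactly for Gaussian data by \citet{scala2026}. Table~\ref{tab:positioning} compares our proof with the original.

\begin{table}[ht]
\centering
\caption{\textbf{Ingredients of the two proofs of Theorem~\ref{thm:main}.} The middle column gives the relevant appendix of \citet{tsiligkaridis2026}.}
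\label{tab:positioning}
\small
\begin{tabular}{lcc}
\toprule
Ingredient & Original proof & This proof\\
\midrule
Odds recursion and its iteration & A.1, A.3 & $\checkmark$\\
Conditional moment of one answer, tower property & A.2 & $\checkmark$\\
Markov's inequality & A.4 & $\checkmark$\\
Stationary projection of the beliefs and its recursion & A.2 & --\\
Martingale built from the projection & A.2 & --\\
Pathwise disagreement bound and transfer to the agent & A.3, A.4 & --\\
Slope bound $|\J_j'|\le b_j$ & -- & $\checkmark$\\
\bottomrule
\end{tabular}
\end{table}

\section{Decentralized Querying Model}

There are $N$ agents and $M\ge2$ hypotheses. All probabilities are taken under the true target $\mS\in[M]$. In round $t=0,1,\ldots$, agent $j$ chooses a query $q_{j,t}:[M]\to\{0,1\}$ by any history-dependent, possibly randomized rule, and receives an answer $Y_{j,t+1}\in\{0,1\}$. Let $\cF_t$ record everything up to and including the choice of the round-$t$ queries, but not their answers. Given $\cF_t$, the $N$ answers are independent and $Y_{j,t+1}$ has law $\ell_{j,t}(\cdot\mid\mS)$, where
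\[
\ell_{j,t}(y\mid m)=
\begin{cases}
1-\eps_j,& y=q_{j,t}(m),\\
\eps_j,& y\ne q_{j,t}(m),
\end{cases}
\qquad 0<\eps_j<\tfrac12 .
\]
The pooling matrix $A$ is row stochastic and primitive, with stationary distribution $\vpi=(v_1,\ldots,v_N)$. Every agent starts from the same full-support prior, $\mu_{i,0}=\prior$. A Bayes step followed by geometric pooling gives
\begin{equation}
\mu_{i,t+1}(m)\ \propto\ \prod_{j=1}^N\big[\mu_{j,t}(m)\,\ell_{j,t}(Y_{j,t+1}\mid m)\big]^{A_{ij}},
\label{eq:pool}
\end{equation}
with a normalizer that does not depend on $m$. The estimate $\widehat m_{i,t}$ is any maximizer of $\mu_{i,t}$.

\section{Reliability Certificates from an Agent's Own Odds}

\paragraph{Notation and realized information.}
For every real $\alpha$, the Chernoff function of sensor $j$ is
\begin{equation}
\J_j(\alpha):=-\log\big[(1-\eps_j)^{1-\alpha}\eps_j^{\alpha}+\eps_j^{1-\alpha}(1-\eps_j)^{\alpha}\big].
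\label{eq:J}
\end{equation}
For $s>0$, the information realized on a pair of hypotheses is
\[
\Info_t(m,m';s):=\sum_{\tau<t}\sum_{j=1}^N\J_j(sv_j)\,\1\{q_{j,\tau}(m)\ne q_{j,\tau}(m')\},
\]
and we write $\Info_t(m;s):=\Info_t(m,\mS;s)$. The network constants are
\[
b_j:=\log\frac{1-\eps_j}{\eps_j},\qquad
\Delta_i:=\sum_{k\ge1}\sum_{j=1}^N b_j\,\big|(A^k)_{ij}-v_j\big|,\qquad
\Delta_{\max}:=\max_i\Delta_i .
\]
They are finite because the powers of a primitive stochastic matrix converge geometrically. Finally, let
\[
\mathcal S:=\{s>0: sv_j\le1\text{ for all }j\},\qquad
\mathcal K_{\max}(s):=\max_{m'}\sum_{m\ne m'}\left(\frac{\prior(m)}{\prior(m')}\right)^s .
\]

\subsection{The finite-time bound}

\begin{theorem}[Finite-time certificate; \citealp{tsiligkaridis2026}]
\label{thm:main}
For every query policy, true target $\mS$, agent $i$, horizon $t$, parameter $s>0$, and deterministic real levels $a_{m,t}$,
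\begin{equation}
\Prob(\widehat m_{i,t}\ne\mS)\le\sum_{m\ne\mS}\left[\Prob\big(\Info_t(m;s)<a_{m,t}\big)+\left(\frac{\prior(m)}{\prior(\mS)}\right)^s e^{s\Delta_i-a_{m,t}}\right].
\label{eq:main}
\end{equation}
\end{theorem}

The original statement is the case $s\in\mathcal S$ and $a_{m,t}\ge0$. Neither restriction is needed in the proof.

\paragraph{Proof idea.}
An answer received by agent $j$ and pooled $k$ times enters the odds of agent $i$ with exponent $(A^k)_{ij}$. Raise the odds to the power $s$ and multiply by $e^{\Info_t(m;s)}$. If the query separates $m$ from $\mS$, that answer now contributes a factor with conditional mean $\exp[\J_j(sv_j)-\J_j(s(A^k)_{ij})]$. Since $|\J_j'|\le b_j$, these exponents total at most $s\Delta_i$. Appendix~\ref{app:main} gives every step.

\subsection{The anytime bound}

\begin{theorem}[Anytime certificate]
\label{thm:anytime}
Fix $s\in\mathcal S$ and $\delta\in(0,1)$, and put $c:=s\Delta_{\max}+\log(\mathcal K_{\max}(s)/\delta)$. For every query policy and true target $\mS$,
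\begin{equation}
\Prob\Big(\exists\, i,t:\ \widehat m_{i,t}\ne\mS\ \text{ and }\min_{m'\ne\widehat m_{i,t}}\Info_t(\widehat m_{i,t},m';s)\ge c\Big)\le\delta .
\label{eq:anytime}
\end{equation}
In particular, if $T:=\inf\{t:\min_{m\ne m'}\Info_t(m,m';s)\ge c\}$, then $\Prob(\exists i,\ \exists t\ge T:\widehat m_{i,t}\ne\mS)\le\delta$.
\end{theorem}

Theorem~2 of \citet{tsiligkaridis2026} is the last assertion with threshold $c+\log N$. A larger threshold can only delay stopping, so that theorem follows. The proof is in Appendix~\ref{app:anytime}.

\subsection{Other sensors and networks}

The proof of Theorem~\ref{thm:main} sees the sensors only through $\J_j$ and the network only through deterministic weights. It therefore also gives the following variants (Appendix~\ref{app:variants}).

\begin{corollary}[Variants of the finite-time bound]
\label{cor:variants}
The bound \eqref{eq:main} remains true after each of the following changes.
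\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{Smaller network term.} Replace $s\Delta_i$ by
\[
D_i(s):=\sum_{k\ge1}\sum_{j=1}^N\max\big\{0,\ \J_j(sv_j)-\J_j\big(s(A^k)_{ij}\big)\big\}\le s\Delta_i .
\]
\item \textbf{Gaussian noise.} Let $\ell_{j,t}(\cdot\mid m)$ be the normal density with mean $q_{j,t}(m)$ and variance $\sigma_j^2$. Take $s\in\mathcal S$, and use $\J_j(\alpha)=\alpha(1-\alpha)/(2\sigma_j^2)$ and $b_j=\max\{1,s\}/(2\sigma_j^2)$. Part (a) applies here too.
\item \textbf{Time-varying graphs and unequal priors.} Let round $\tau$ use a deterministic row-stochastic matrix $A_\tau$, let the $\mu_{j,0}$ be any full-support priors, and let $\vpi$ be any probability vector. For $t\ge1$ put $w_{j,\tau}:=(A_{t-1}\cdots A_\tau)_{ij}$. Replace $\Delta_i$ by $\sum_{\tau<t}\sum_j b_j|w_{j,\tau}-v_j|$ and the prior ratio by $\prod_j(\mu_{j,0}(m)/\mu_{j,0}(\mS))^{w_{j,0}}$.
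\end{enumerate}
\end{corollary}

Part (b) shows that the pathwise disagreement bound is not hidden in our proof, because that bound fails for Gaussian noise. Suppose all queries in the first round separate $m$ from $\mS$, and let $\lambda_j$ be their log-likelihood ratios. The log-odds of agent $i$ then differ from the stationary average by $\sum_j(A_{ij}-v_j)\lambda_j$. This is a nondegenerate normal variable unless row $i$ of $A$ equals $\vpi^\top$.

For Gaussian noise, doubly stochastic $A$, and $s=N/2$, the term in (a) equals $\sum_{k,j}(N(A^k)_{ij}-1)^2/(8\sigma_j^2)$. This matches the exact loss found by \citet[Theorem~1]{scala2026}. In non-adaptive binary testing with a uniform prior, its exponential is the limiting ratio of agent $i$'s error probability to the centralized one.

\section{Limitations}

The simplification is greatest for Theorem~\ref{thm:main}. At a random time the weights are no longer deterministic, so our proof of Theorem~\ref{thm:anytime} passes to stationary weights on each sample path, as the original does. It needs bounded log-likelihood ratios, and we claim no anytime result for Gaussian noise. Corollary~\ref{cor:variants}(c) does not allow the graph to depend on the observations, and keeping its network term bounded in $t$ requires a mixing assumption.

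\section{Conclusion}

The finite-time pathwise certificate is a Chernoff bound for a single agent's posterior odds. Adaptivity is handled by integrating out the rounds in reverse order, and the network is handled by the inequality $|\J_j'|\le b_j$. No estimate of agreement among the agents is required.

\appendix

\section{Complete Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix $m\ne\mS$ and write
\[
\rho:=\frac{\prior(m)}{\prior(\mS)},\qquad
R_{i,t}:=\frac{\mu_{i,t}(m)}{\mu_{i,t}(\mS)},\qquad
L_{j,\tau}:=\frac{\ell_{j,\tau}(Y_{j,\tau+1}\mid m)}{\ell_{j,\tau}(Y_{j,\tau+1}\mid\mS)},\qquad
I_{j,\tau}:=\1\{q_{j,\tau}(m)\ne q_{j,\tau}(\mS)\}.
\]
By \eqref{eq:pool}, $R_{i,\tau+1}=\prod_j(R_{j,\tau}L_{j,\tau})^{A_{ij}}$. Iterating from $R_{j,0}=\rho$ gives, with $w_{j,\tau}:=(A^{t-\tau})_{ij}$,
\begin{equation}
R_{i,t}^{\,s}\,e^{\Info_t(m;s)}=\rho^s\prod_{\tau<t}\prod_{j=1}^N X_{j,\tau},
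\qquad
X_{j,\tau}:=L_{j,\tau}^{\,sw_{j,\tau}}\,e^{\J_j(sv_j)I_{j,\tau}}.
\label{eq:product}
\end{equation}

Condition on $\cF_\tau$. If $I_{j,\tau}=0$, then $L_{j,\tau}=1$. If $I_{j,\tau}=1$, then $L_{j,\tau}^\alpha$ has mean $(1-\eps_j)e^{-\alpha b_j}+\eps_je^{\alpha b_j}$, which is $e^{-\J_j(\alpha)}$ by \eqref{eq:J}. The derivative of this sum in $\alpha$ is at most $b_j$ times the sum in absolute value, so $|\J_j'|\le b_j$ on $\mathbb R$. Hence
\begin{equation}
\E[X_{j,\tau}\mid\cF_\tau]
=e^{[\J_j(sv_j)-\J_j(sw_{j,\tau})]\,I_{j,\tau}}
\le e^{sb_j|w_{j,\tau}-v_j|}.
\label{eq:factor}
\end{equation}

The right side of \eqref{eq:factor} is deterministic. Given $\cF_\tau$, the factors of round $\tau$ are independent and those of earlier rounds are known. Integrating out rounds $t-1,\ldots,0$ in \eqref{eq:product} therefore gives
\[
\E\big[R_{i,t}^{\,s}\,e^{\Info_t(m;s)}\big]
\le\rho^s\exp\Big(s\sum_{k=1}^{t}\sum_{j=1}^N b_j\big|(A^k)_{ij}-v_j\big|\Big)
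\le\rho^se^{s\Delta_i}.
\]
If $\widehat m_{i,t}=m$, then $R_{i,t}\ge1$, so either $\Info_t(m;s)<a_{m,t}$ or $R_{i,t}^{\,s}e^{\Info_t(m;s)}\ge e^{a_{m,t}}$. By Markov's inequality the second event has probability at most $\rho^se^{s\Delta_i-a_{m,t}}$. Summing over $m\ne\mS$ proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:anytime}}
\label{app:anytime}

Fix $m\ne\mS$ and keep the notation above. Let $\nu_m$ be the first $t$ at which $\Info_t(m;s)\ge c$ and $R_{i,t}\ge1$ for some $i$. Put $U_{j,\tau}:=L_{j,\tau}^{sv_j}e^{\J_j(sv_j)I_{j,\tau}}$ if $\tau<\nu_m$, and $U_{j,\tau}:=1$ otherwise. Since $\{\tau<\nu_m\}\in\cF_\tau$, the factors of round $\tau$ are independent given $\cF_\tau$. They have conditional mean one, by the equality in \eqref{eq:factor} with $v_j$ in place of $w_{j,\tau}$. Thus $\E\prod_{\tau<n}\prod_jU_{j,\tau}=1$ for every $n$.

On $\{\nu_m\le n\}$, apply the identity \eqref{eq:product} at $t=\nu_m$ to an agent with $R_{i,t}\ge1$. As $|\log L_{j,\tau}|\le b_j$, we have $X_{j,\tau}\le e^{sb_j|w_{j,\tau}-v_j|}U_{j,\tau}$ for $\tau<t$, and so
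\[
e^c\le\rho^se^{s\Delta_{\max}}\prod_{\tau<n}\prod_{j=1}^NU_{j,\tau}.
\]
The right side does not depend on the agent. Markov's inequality and $n\to\infty$ give $\Prob(\nu_m<\infty)\le\rho^s\delta/\mathcal K_{\max}(s)$, and these bounds sum over $m\ne\mS$ to at most $\delta$. On the event in \eqref{eq:anytime}, taking $m=\widehat m_{i,t}$ and $m'=\mS$ shows that $\nu_m<\infty$. This proves \eqref{eq:anytime}.

Finally, $\J_j\ge0$ on $[0,1]$ by the weighted AM--GM inequality. Hence $\Info_t(m,m';s)$ is nondecreasing in $t$ for $s\in\mathcal S$, and an error at any $t\ge T$ implies the event in \eqref{eq:anytime}. \qed

\subsection{Proof of Corollary~\ref{cor:variants}}
\label{app:variants}

Each part changes one line of Appendix~\ref{app:main}.

(a) Bound the middle term of \eqref{eq:factor} by the deterministic quantity $\exp\max\{0,\J_j(sv_j)-\J_j(sw_{j,\tau})\}$, which is at most the right side of \eqref{eq:factor}.

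(b) Given $\cF_\tau$ and $I_{j,\tau}=1$, the variable $\log L_{j,\tau}$ is normal with mean $-1/(2\sigma_j^2)$ and variance $1/\sigma_j^2$. So the equality in \eqref{eq:factor} holds with the stated $\J_j$. For $\alpha=sv_j\in[0,1]$ and $\beta=sw_{j,\tau}\in[0,s]$ we have $-s\le1-\alpha-\beta\le1$, and therefore
\[
\J_j(\alpha)-\J_j(\beta)=\frac{(\alpha-\beta)(1-\alpha-\beta)}{2\sigma_j^2}\le b_j|\alpha-\beta| .
\]
This is the inequality in \eqref{eq:factor}.

(c) Iterating $R_{i,\tau+1}=\prod_j(R_{j,\tau}L_{j,\tau})^{(A_\tau)_{ij}}$ gives \eqref{eq:product} with the new weights and with $\rho$ replaced by $\prod_jR_{j,0}^{w_{j,0}}$. The weights are still deterministic, and the proof never used $\vpi^\top A=\vpi^\top$. \qed

\end{document}
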